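# Dimension-Free Periodic Safety Certificates for Monotone Dynamical Systems with an Open-Loop Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a trajectory must be in order to certify a robust controlled invariant of a discrete-time monotone system. Known general bounds are exponential in the state dimension $n$. We consider systems on the positive orthant with finitely many inputs and a greatest disturbance, and lower closed constraints of radius $R$ in an $\ell_p$ norm, $p<\infty$. We prove that if some open-loop input is safe under all state perturbations of norm $\varepsilon$, then the unperturbed system has a safe periodic input whose period is bounded **independently of $n$**. No continuity, stability or strong monotonicity is assumed, and the result also holds in $L^p$. The periodic input can nearly match the average cost of the given one and retain a margin of order $\varepsilon^2/R$. A nonempty invariant, in general not the maximal one, is found with a number of function evaluations linear in $n$. Our bound on the period is a tower of exponentials of height about $(R/\varepsilon)^p$. We show that a tower of about half this height is necessary, that the order $\varepsilon^2/R$ is optimal, and that the result fails for closed-loop margins and for the maximum norm.

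## 1 Introduction

Safety of a control system is usually established by exhibiting a controlled invariant inside the set of admissible states. For monotone systems with lower closed constraints, one trajectory can be enough. If a safe trajectory under the worst disturbance ends below its starting point, then the boxes under its states form an invariant, and repeating its input keeps the system safe. Sadraddini and Belta [1] call such an input an s-sequence. Saoud and Arcak [2] develop this idea into open-loop and closed-loop feasibility, and base an algorithm on it.

These certificates are attractive because they involve no grid. However, the general guarantee that they exist comes from applying the pigeonhole principle to a grid, and it gives a length of order $\varepsilon^{-n}$ for a margin $\varepsilon$ [1]. This leaves open whether the trajectory-based approach really avoids the exponential dependence on the dimension.

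We answer this question for the problem of finding a nonempty invariant. Suppose that the input set is finite, the disturbance set has a greatest element, and the constraint set has radius $R$ in an $\ell_p$ norm with $p<\infty$.

- If an open-loop input tolerates perturbations of norm $\varepsilon$ over a horizon $T$ that does not depend on $n$, then one of its segments, repeated periodically, keeps the unperturbed system safe forever at nearly the same average cost (Theorem 1). The theorem also treats disturbance sets without a greatest element, provided the given input tolerates superposed disturbances.
- Under an open-loop margin $\varepsilon$, an invariant is computed with $O(n)$ evaluations of the dynamics, for fixed $R/\varepsilon$, $p$ and number of inputs (Theorem 2).
- The dependence on $R/\varepsilon$ is a tower of exponentials of height $\Theta((R/\varepsilon)^p)$, and no certificate made of boxes and no deterministic oracle algorithm can avoid this (Theorem 3).
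- With a period independent of $n$, one can always retain the margin $\varepsilon^2/(6R)$, but not always $4\varepsilon^2/R$ (Corollary 1 and Proposition 1).

The constants are enormous, so these results settle how the problem scales rather than provide practical running times. They do not approximate the maximal invariant. Proposition 2 shows that a dimension-free number of boxes cannot do so.

**Related work:** The closest result is [1, Theorem 3], which gives the bound $O(\varepsilon^{-n})$ for a margin in the maximum norm and does not need a finite input set. It is extended to temporal logic in [3]. Lazy algorithms [4], threshold iterations [5] and complete abstraction pairs [6] work on grids. The representation in [5] has $O(N^{n-1})$ entries for $N$ points per axis. Sufficient conditions based on trajectory data appear in [7]. Abstractions built from input sequences avoid the grid under incremental stability [8]. We are not aware of an earlier dimension-free completeness result for general monotone dynamics.

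We borrow several ideas from combinatorics. Lemma 2 is a weighted version of the unavoidability of Zimin patterns [9, 10], whose quantitative form is of tower type [11, 12, 13]. Combining such nested repetitions with a chain condition goes back to [14], and our choice of a stable scale is an energy increment argument in the style of [15]. The lower bound adapts Stockmeyer's nested counters [16], which were applied to Zimin patterns in [13]. The linear example in Proposition 2 is inspired by Miller's potential argument for subshifts [17].

Section 2 fixes the setting and Section 3 defines margins. Section 4 contains the main theorem, Section 5 the algorithm, and Section 6 the lower bounds. Proofs are collected in the appendix.

**Notation.** A word is a finite sequence of inputs, $|w|$ is its length, and a factor is a block of consecutive letters. We write $w^r$ for $r$ repetitions of $w$, and $w^\omega$ for infinitely many. The all-ones vector is $\mathbf 1$, and $\delta_q$ is a coordinate vector. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and $\log^*t$ is the least $j$ with $\mathrm{tow}(j)\ge t$.

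## 2 Preliminaries

### 2.1 Ordered state spaces

The state space $\mathcal X$ is a closed convex cone in a Banach space, and $x\le y$ means $y-x\in\mathcal X$. We call $\downarrow y=\{x\in\mathcal X\mid x\le y\}$ a *box*. A set is *lower closed* if it contains the box of each of its points.

**Assumption 1.** There is $p\in[1,\infty)$ such that $\|x+y\|^p\ge\|x\|^p+\|y\|^p$ for all $x,y\in\mathcal X$.

This holds for $\mathbb R^n_{\ge0}$ with the $\ell_p$ norm, in particular the Euclidean norm. It also holds for the positive cone of any $L^p$ space, and for positive semidefinite matrices with the trace or Frobenius norm. It implies

$$\|y-x\|^p\le\|y\|^p-\|x\|^p\qquad\text{whenever }0\le x\le y. \tag{1}$$

### 2.2 Monotone control systems and controlled invariants

We consider the system $\Sigma$ given by

$$x(k+1)=f(x(k),u(k),d(k)),\qquad f:\mathcal X\times U\times\mathcal D\to\mathcal X,$$

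with trajectories $\Phi(k,x_0,\mathbf u,\mathbf d)$. The set $\mathcal D$ is partially ordered, and any two of its elements have a supremum $d\vee d'$. The state constraint is $X\subseteq\mathcal X$, and disturbances range over a nonempty set $D\subseteq\mathcal D$.

**Assumption 2.** The system is disturbance-state monotone: $f(x,u,d)\le f(x',u,d')$ whenever $x\le x'$ and $d\le d'$. The set $U$ has $m<\infty$ elements. The set $X$ is nonempty and lower closed, and $\|x\|\le R$ on $X$.

A set $K\subseteq X$ is a *robust controlled invariant* if for every $x\in K$ there is $u\in U$ with $f(x,u,D)\subseteq K$. Following [2], a point $x_0\in X$ is *open-loop feasible* with horizon $N$ if some input $\mathbf u$ satisfies $\Phi(k,x_0,\mathbf u,D)\subseteq X$ for $k<N$ and

$$\Phi(N,x_0,\mathbf u,D)\subseteq\ \downarrow\bigcup_{k<N}\Phi(k,x_0,\mathbf u,D).$$

The set on the right is then a robust controlled invariant. If $D$ has a greatest element, it is a union of at most $N$ boxes.

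## 3 Open-loop safety margins

By monotonicity, a nonempty invariant exists exactly when the system can be kept safe from the least state $0$. We therefore measure margins from $0$.

**Definition 1.** An *$(\varepsilon,D)$-trajectory* along a finite or infinite input sequence $w_0w_1\cdots$ is a solution of

$$x(0)=0,\qquad x(k+1)=f(x(k)+e(k),w_k,d(k)),$$

with $e(k)\in\mathcal X$, $\|e(k)\|\le\varepsilon$ and $d(k)\in D$. The sequence is *$(\varepsilon,D)$-safe* if all these trajectories stay in $X$. For systems without disturbance we say *$\varepsilon$-safe*.

This is no more demanding than the usual additive margin. If an input keeps $x^+=f(x,u,d)+e$ in $X$ from some initial state, for all such $e$ and $d$, then deleting its first letter gives an $(\varepsilon,D)$-safe sequence.

Fix a stage cost $g:\mathcal X\times U\to[0,1]$ that is nondecreasing in the state. For pure safety, take $g=0$. The worst-case cost of a word is

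$$J_{\varepsilon,D}(w)=\sup\sum_{k<|w|}g(x(k+1),w_k),$$

where the supremum is over all $(\varepsilon,D)$-trajectories along $w$.

**Lemma 1.** *Under Assumption 2, every factor of an $(\varepsilon,D)$-safe word is $(\varepsilon,D)$-safe, and $J_{\varepsilon,D}(vw)\ge J_{\varepsilon,D}(v)+J_{\varepsilon,D}(w)$.*

The set of $j$-fold superpositions of disturbances is

$$D^{[j]}=\{d_1\vee\dots\vee d_j\mid d_1,\dots,d_j\in D\}.$$

These sets increase with $j$. If $D$ has a greatest element, replacing $D$ by $D^{[j]}$ changes neither safety nor cost.

## 4 Trajectory-based certificates of dimension-free length

For an integer $H\ge1$ and $\eta\in(0,1]$, define

$$T_0=1,\qquad T_{j+1}=T_j\left(\left\lfloor 2Hm^{T_j}/\eta\right\rfloor+1\right),\qquad T(m,H,\eta)=T_H.$$

We first show that every word of this length contains cheap nested repetitions.

**Lemma 2.** *Let $J$ be a function on words with $0\le J(w)\le|w|$ and $J(vw)\ge J(v)+J(w)$. Every word $\mathbf u$ of length $T=T(m,H,\eta)$ has factors $Z_0,\dots,Z_H$, with $Z_0$ empty, such that for all $j<H$,*

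$$Z_{j+1}=Z_jv_jZ_j\ \text{ with }v_j\text{ nonempty},\qquad J(Z_{j+1})\le\big(J(\mathbf u)/T+\eta\big)\,|v_jZ_j|.$$

*Moreover, $T\le\mathrm{tow}\big(H+\log^*(6mH/\eta)\big)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $\eta\in(0,1]$. Set*

$$H=\lfloor(R/\varepsilon)^p\rfloor+1,\qquad T=T(m,H,\eta).$$

*Let $\mathbf u$ be an $(\varepsilon,D^{[H]})$-safe word of length $T$, and let $c=J_{\varepsilon,D^{[H]}}(\mathbf u)/T$. Then $\mathbf u$ has a nonempty factor $w$ with the following properties.*

*(i) The input $w^\omega$ is $(0,D)$-safe. The lower closure of the set of states that it reaches from $0$ is a robust controlled invariant of $\Sigma$.*

*(ii) For all $r\ge1$, we have $J_{0,D}(w^r)\le(c+\eta)\,r|w|$.*

*(iii) If $D$ has a greatest element, then some $x_0\in X$ is open-loop feasible with input $w$ and horizon $|w|$. In particular, $\Sigma$ has a nonempty robust controlled invariant that is a union of at most $T$ boxes.*

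Theorem 1 turns robust safety over a fixed finite horizon into exact safety for all time. The horizon depends neither on the dimension nor on any regularity of $f$. By Lemma 1, if an infinite $(\varepsilon,D^{[H]})$-safe input has long-run worst-case average cost $c$, then one of its factors of length $T$ has cost at most $cT$. A period of at most $T$ therefore suffices to come within $\eta$ of that cost.

The proof does not look for two nearby states, since a bounded set in high dimension has room for arbitrarily many distant ones. It follows the largest value of $\|x\|^p$ that perturbations can produce at the end of $Z_j$. This value cannot increase by $\varepsilon^p$ at each of the $H$ stages. At a stage where it does not, a nearly extremal state $z$ traps the dynamics: every trajectory starting just above $z$ is dominated by a perturbed one, and (1) forces the latter to return just above $z$.

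Part of the margin can be retained.

**Corollary 1.** *Let $\mathcal X$ be $\mathbb R^n_{\ge0}$ with the $\ell_p$ norm, or the positive cone of an $L^p$ space, with $p<\infty$. Let Assumption 2 hold, let $D$ have a greatest element, and let $0<\varepsilon\le R$. Set*

$$\varepsilon'=\frac{\varepsilon^2}{6R},\qquad H'=\lfloor(2R/\varepsilon)^p\rfloor+1.$$

*Every $(\varepsilon,D)$-safe word $\mathbf u$ of length $T=T(m,H',\eta)$ has a nonempty factor $w$ such that $w^\omega$ is $(\varepsilon',D)$-safe and*

$$J_{\varepsilon',D}(w^r)\le\big(J_{\varepsilon,D}(\mathbf u)/T+\eta\big)\,r|w|\qquad\text{for all }r\ge1.$$

For densely coupled networks, the theorem also covers componentwise constraints and the componentwise margin used in [1].

**Corollary 2.** *Let $\mathcal X=\mathbb R^n_{\ge0}$, let Assumption 2 hold with $X\subseteq[0,R]^n$, and let $D$ have a greatest element $d^*$. Suppose that there are $\lambda\in[0,1)$ and $\Lambda\ge0$ such that, for all $u\in U$ and $x\le y$,*

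$$f(y,u,d^*)-f(x,u,d^*)\le\Big(\lambda\|y-x\|_\infty+\frac{\Lambda}{n}\|y-x\|_1\Big)\mathbf 1. \tag{2}$$

*Let $0<\varepsilon\le R$, and suppose that $x^+=f(x,u,d)+\varepsilon\mathbf 1$ has a nonempty robust controlled invariant in $X$. Then $\Sigma$ has an open-loop feasible point with horizon at most $T(m,H,1)$, where*

$$H=\left\lfloor\frac{(\Lambda+2)R}{(1-\lambda)\varepsilon}\right\rfloor+1.$$

For continuously differentiable monotone $f$, condition (2) holds when $\partial f_i/\partial x_i\le\lambda$ and $\partial f_i/\partial x_j\le\Lambda/n$ for $j\ne i$. The nodes may all be different. Since $\Lambda$ is arbitrary, the network may be unstable or multistable.

## 5 Computation of controlled invariants

Let $\mathcal X=\mathbb R^n_{\ge0}$ with the $\ell_p$ norm, and let $d^*$ be the greatest element of $D$. Take $\varepsilon'$ and $H'$ from Corollary 1, and set $T=T(m,H',1)$ and $\gamma=\varepsilon'n^{-1/p}$. Let $\lceil y\rceil_\gamma$ denote $y$ with each coordinate rounded up to a multiple of $\gamma$.

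**Algorithm 1.** For each word $w$ with $1\le|w|\le T$, in order of length, set $x=0$ and repeat the following steps.

1. Compute $y_k=\Phi(k,x,w,d^*)$ for $k=1,\dots,|w|$.
2. If some $y_k\notin X$, discard $w$ and move to the next word.
3. If $y_{|w|}\le x$, return $K=\bigcup_k\downarrow y_k$.
4. Set $x=\lceil y_{|w|}\rceil_\gamma$.

If every word is discarded, return *failure*.

**Theorem 2.** *In this setting, let Assumption 2 hold, with $p<\infty$ and $0<\varepsilon\le R$. Algorithm 1 stops after at most*

$$8\,T^2m^T(R/\varepsilon)^2\cdot n$$

*evaluations of $f$ and as many membership tests for $X$. If it returns $K$, then $K$ is a nonempty robust controlled invariant of $\Sigma$. If it returns failure, then no word of length $T$ is $(\varepsilon,D)$-safe.*

The factor in front of $n$ depends only on $m$, $p$ and $R/\varepsilon$. The algorithm stops at the first successful word, so it need not reach length $T$ when a short certificate with some margin exists.

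## 6 Examples and lower bounds

All systems in this section are continuous and piecewise affine on a finite-dimensional orthant. Their dimension grows with the bound being proved.

### 6.1 The tower is necessary

**Theorem 3.** *Let $p\in[1,\infty)$, $h\ge1$ and $a\in(1,2]$, and set $R=a(2h+1)^{1/p}$. There are a disturbance-free monotone system with eight inputs and Lipschitz constant $a/(a-1)$, and a lower closed set $X$ of $\ell_p$ radius at most $R$, with the following properties.*

*(i) Some infinite input is $1$-safe.*

*(ii) Every $0$-safe periodic input has period at least $\mathrm{tow}(h)$. Every nonempty controlled invariant that is a finite union of boxes needs at least $\mathrm{tow}(h)$ boxes.*

*(iii) Consider a deterministic algorithm that knows $f$ and has a membership oracle for an unknown lower closed constraint set $X'\subseteq X$. If it distinguishes the sets $X'$ that admit an infinite $1$-safe input from those that contain no nonempty controlled invariant, then it makes at least $\mathrm{tow}(h)$ queries in the worst case.*

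Fix $p$ and $m=8$, and take $a$ close to $1$. Theorems 1 and 3 then show that the worst-case period over all dimensions is a tower whose height lies between

$$\big(\tfrac12-o(1)\big)(R/\varepsilon)^p\qquad\text{and}\qquad\big(1+o(1)\big)(R/\varepsilon)^p,\qquad\text{as }R/\varepsilon\to\infty.$$

The choice $a=2$ shows that bounding the Lipschitz constant by $2$ does not remove the tower.

### 6.2 The loss of margin is necessary

**Proposition 1.** *For all $p\in[1,\infty)$, $R>0$ and $N\ge1$, there are a disturbance-free monotone system with two inputs and a lower closed set $X$ of $\ell_p$ radius at most $R$ such that some infinite input is $1$-safe, but no input of period at most $N$ is $(4/R)$-safe.*

After rescaling, this says that no dimension-free period can guarantee the margin $4\varepsilon^2/R$. Corollary 1 is therefore optimal up to a factor $24$.

### 6.3 The role of the hypotheses

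**Proposition 2.** *Fix $p\in[1,\infty)$. For every $N\ge1$, each situation below occurs for a system with two inputs and a lower closed set $X$ of radius at most $R$, where $R$ does not depend on $N$. The norm is $\ell_p$ except in (a), the system is monotone except in (b), and it is disturbance-free except in (d).*

*(a) Maximum norm. Some infinite input is $1$-safe for the maximum norm, but no input of period at most $N$ is $0$-safe.*

*(b) No monotonicity. Some infinite input is $1$-safe, but no input of period at most $N$ is $0$-safe.*

*(c) Closed-loop margin. The system is switched affine, and a state feedback keeps it in $X$ under all perturbations of norm $1$, but no input of period at most $N$ is $0$-safe.*

*(d) Too few superpositions. For any given $j\ge1$ and $R=2j^{1/p}$, some infinite input is $(1,D^{[j]})$-safe, but no input of period at most $N$ is $(0,D)$-safe.*

*(e) Prescribed initial state. Some infinite input is safe from a state $x_{\rm in}$ under all perturbations of norm $1$, but no controlled invariant containing $x_{\rm in}$ is a union of at most $N$ boxes.*

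Item (c) shows that the distinction between open-loop and closed-loop safety, emphasized in [2], decides whether a dimension-free period exists. Item (d) shows that the number $H$ of superpositions in Theorem 1 has the right order.

## 7 Conclusion

For monotone systems with finitely many inputs and a greatest disturbance, an open-loop $\ell_p$ margin guarantees a trajectory-based invariant whose number of boxes is independent of the dimension. In the worst case, this number is a tower of height $\Theta((R/\varepsilon)^p)$. The factor two between the upper and lower heights remains open. It would also be useful to identify classes of multistable networks for which the tower can be replaced by an elementary bound.

## Appendix: Proofs

**Proof of Lemma 1:**

Take a trajectory along $v$ and a trajectory along $w$, and concatenate their perturbations and disturbances. The resulting trajectory along $vw$ coincides with the first one on $v$. It dominates the second one on $w$, because it enters $w$ at a state $\ge0$. Both claims follow, since $X$ is lower closed and $g$ is nondecreasing. ∎

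**Proof of Lemma 2:**

Let $\tau=\eta/H$. We prove the following claim by induction on $j\le H$.

*If $|\mathbf u|=T_j$ and $J(\mathbf u)\le cT_j$, with $c\ge0$ and $c+j\tau\le2$, then $\mathbf u$ has factors $Z_0,\dots,Z_j$ of the required form such that $|Z_j|<T_j$ and $J(Z_{i+1})\le(c+j\tau)|v_iZ_i|$ for all $i<j$.*

The lemma is the case $j=H$, $c=J(\mathbf u)/T\le1$. For $j=0$ there is nothing to prove.

For the step from $j$ to $j+1$, put $M=m^{T_j}$ and $c'=c+\tau\le2$. Cut $\mathbf u$ into $B=T_{j+1}/T_j$ blocks of length $T_j$, and note that $B>2M/\tau$. Call a block *cheap* if its cost is at most $c'T_j$.

We group blocks into *runs*. Start a run at the first cheap block not yet covered, end it at the last block of $\mathbf u$ that is the same word, and repeat. The runs are disjoint and cover all cheap blocks. They start with distinct words, so there are at most $M$ of them.

Suppose that every run of $b$ blocks has cost at least $c'(b-1)T_j$. Blocks outside the runs are not cheap, so superadditivity gives

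$$cBT_j\ge J(\mathbf u)\ge c'(B-M)T_j.$$

Hence $\tau B\le c'M\le2M$, a contradiction. Some run of $b$ blocks therefore has cost less than $c'(b-1)T_j$, which forces $b\ge2$.

Apply the induction hypothesis, with $c'$ in place of $c$, to the first block of this run. It gives $Z_0,\dots,Z_j$ with the constant $c'+j\tau=c+(j+1)\tau$. The last block of the run contains $Z_j$ at the same offset. Let $Z_{j+1}=Z_jv_jZ_j$ be the factor spanning these two occurrences. Then

$$|v_jZ_j|=(b-1)T_j>|Z_j|,$$

so $v_j$ is nonempty, and $|Z_{j+1}|<bT_j\le T_{j+1}$. Since $J$ is nonnegative and superadditive, $J(Z_{j+1})$ is at most the cost of the run, hence at most $c'|v_jZ_j|$. This proves the claim.

For the size of $T$, let $\beta=6mH/\eta$ and $L=\log_2\beta>2$. Then $T_{j+1}\le\beta^{T_j}$ and $2L\le2^L$. The numbers $\theta_j=2LT_j$ thus satisfy $\theta_0\le\beta$ and $\theta_{j+1}\le2^{\theta_j}$. It follows that $T_H\le\mathrm{tow}(H+\log^*\beta)$. ∎

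**Proof of Theorem 1:**

Apply Lemma 2 to $\mathbf u$ with $J=J_{\varepsilon,D^{[H]}}$. By Lemma 1, every $Z_j$ is $(\varepsilon,D^{[H]})$-safe.

*Choice of a scale.* Put $M_0=0$. For $1\le j\le H$, let $M_j$ be the supremum of $\|x\|^p$ over the endpoints $x$ of all $(\varepsilon,D^{[j]})$-trajectories along $Z_j$. Since $M_H\le R^p<H\varepsilon^p$, there is $k<H$ with $M_{k+1}-M_k<\varepsilon^p$.

Choose an $(\varepsilon,D^{[k]})$-trajectory along $Z_k$ whose endpoint $z$ satisfies

$$\|z\|^p>M_{k+1}-\varepsilon^p. \tag{3}$$

Denote its perturbations by $\bar e$ and its disturbances by $\bar d$. If $k=0$, this is the empty trajectory and $z=0$. Define

$$w=v_kZ_k,\qquad N=|w|,\qquad S=\{z+e\mid e\in\mathcal X,\ \|e\|\le\varepsilon\}.$$

*A comparison trajectory.* Let $e\in\mathcal X$ with $\|e\|\le\varepsilon$. Let $y(0),\dots,y(N)$ be an unperturbed trajectory of $\Sigma$ with input $w$, disturbances $d(t)\in D$, and $y(0)\le z+e$. We build a perturbed trajectory $\xi$ from $0$ along $Z_{k+1}=Z_kv_kZ_k$ as follows.

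- On the first copy of $Z_k$, use $\bar e$ and $\bar d$. This leads to $z$.
- On $v_k$, use the perturbation $e$ at the first step and no perturbation afterwards. Use the same disturbances as $y$. This is possible because $v_k$ is nonempty.
- On the second copy of $Z_k$, use $\bar e$ again. At each step, use the supremum of the disturbance of $y$ and the corresponding term of $\bar d$.

Then $\xi$ is an $(\varepsilon,D^{[k+1]})$-trajectory, so it stays in $X$. By monotonicity,

$$y(t)\le\xi(|Z_k|+t),\qquad t=1,\dots,N. \tag{4}$$

Let $z'$ be the endpoint of $\xi$. On the second copy of $Z_k$, the trajectory $\xi$ starts at a state $\ge0$, receives the perturbations $\bar e$, and receives disturbances at least $\bar d$. Hence $z'\ge z$. By (1) and (3),

$$\|z'-z\|^p\le\|z'\|^p-\|z\|^p\le M_{k+1}-\|z\|^p<\varepsilon^p.$$

Thus $z'\in S$.

*Proof of (i).* By (4), an unperturbed trajectory that starts in $\downarrow S$ stays in $X$ during one period of $w$ and ends in $\downarrow S$. Since $0\in\ \downarrow S$, the input $w^\omega$ is $(0,D)$-safe.

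Let $K\subseteq X$ be the lower closure of the reached states. If $x$ lies below a state reached at time $t$, let $u$ be the letter of $w^\omega$ at time $t$. For each $d\in D$, the point $f(x,u,d)$ lies below a state reached at time $t+1$. Hence $K$ is a robust controlled invariant.

*Proof of (ii).* Each period starts in $\downarrow S$. By (4), its cost is at most the cost of the corresponding $\xi$. This is at most $J(Z_{k+1})\le(c+\eta)N$ by Lemma 2.

*Proof of (iii).* Let $d^*$ be the greatest element of $D$. Perform the construction with $d(t)=d^*$, and write $G(z+e)=z'$. This defines a monotone map $G:S\to S$ with $G(S)\subseteq X$. By (4), $\Phi(N,s,w,d^*)\le G(s)$ for all $s\in S$.

A standard order argument gives a fixed point of $G$. The set $P=\{s\in S\mid s\le G(s)\}$ contains $z$. The norm is bounded and nondecreasing along any nonempty chain in $P$, so (1) shows that the chain is a Cauchy net. Its limit $s_\infty$ lies in the closed set $S$, and it is an upper bound of the chain because $\mathcal X$ is closed. Every element $s$ of the chain satisfies $s\le G(s)\le G(s_\infty)$, so $s_\infty\in P$.

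By Zorn's lemma, $P$ has a maximal element $x_0$. Since $G(x_0)\in P$ and $G(x_0)\ge x_0$, we get $x_0=G(x_0)\in X$. The trajectory from $x_0$ under $w$ and $d^*$ stays in $X$ and ends below $x_0$. It dominates the trajectories under all other disturbances in $D$, so $x_0$ is open-loop feasible. ∎

**Proof of Corollary 1:**

We treat the retained perturbation as a disturbance. Define

$$\tilde f(x,u,(d,e'))=f(x+e',u,d),\qquad\tilde D=D\times\{e'\in\mathcal X\mid\|e'\|\le\varepsilon'\}.$$

This system is disturbance-state monotone for the product order on $\mathcal D\times\mathcal X$. In $\ell_p$ and $L^p$,

$$\|e'_1\vee\dots\vee e'_{H'}\|^p\le\sum_i\|e'_i\|^p.$$

Since $H'\le(3R/\varepsilon)^p$, a supremum of $H'$ such perturbations has norm at most $(3R/\varepsilon)\varepsilon'=\varepsilon/2$. Every $(\varepsilon/2,\tilde D^{[H']})$-trajectory of $\tilde f$ is therefore dominated by an $(\varepsilon,D)$-trajectory of $f$.

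Apply Theorem 1 to $\tilde f$ with margin $\varepsilon/2$. The result follows because the $(0,\tilde D)$-trajectories of $\tilde f$ are exactly the $(\varepsilon',D)$-trajectories of $f$. ∎

**Proof of Corollary 2:**

Write $f_u=f(\cdot,u,d^*)$. By hypothesis, there is a trajectory

$$y(k+1)=f_{u(k)}(y(k))+\varepsilon\mathbf 1$$

that stays in $X$. Delete from $U$ every input with $f_u(0)\notin X$. None of the inputs $u(k)$ is deleted.

Consider the cone

$$\mathcal C=\{(x,s)\in\mathbb R^{n+1}\mid0\le x_i\le s\text{ for all }i\}.$$

The maximum norm equals $s$ on $\mathcal C$, so Assumption 1 holds with $p=1$. Define

$$\tilde f_u(x,s)=\Big(f_u(x),\ \lambda s+\frac\Lambda n\|x\|_1+R\Big).$$

By (2), $\tilde f_u$ is monotone for the order of $\mathcal C$. Since $\tilde f_u(0)\in\mathcal C$, it maps $\mathcal C$ into itself. Put $\tilde R=(\Lambda+2)R/(1-\lambda)$. The set

$$\tilde X=\{(x,s)\in\mathcal C\mid x\in X,\ s\le\tilde R\}$$

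is lower closed and has radius at most $\tilde R$.

Take a perturbed trajectory of $\tilde f$ from $0$ along $u(1)u(2)\cdots$, with perturbations in $\mathcal C$ of norm at most $\varepsilon$. By induction,

$$x(k)+\varepsilon\mathbf 1\le y(k+1),\qquad s(k+1)\le\lambda\tilde R+\varepsilon+\Lambda R+R\le\tilde R.$$

This input is therefore $\varepsilon$-safe for $\tilde X$. The proof of Theorem 1(iii) gives a trajectory of $\tilde f$ in $\tilde X$, of length at most $T(m,H,1)$, that ends below its initial point. Its $x$-component gives the required feasible point. ∎

**Proof of Theorem 2:**

Suppose that the algorithm returns $K$ for a word $w$ of length $N$. Then $f(y_k,w_k,d^*)=y_{k+1}$ for $1\le k<N$. Since $y_N\le x$, we also have $f(y_N,w_0,d^*)\le y_1$. All $y_k$ lie in $X$, so $K$ is a robust controlled invariant.

Now fix a word $w$. The successive values of $x$ are the iterates from $0$ of a monotone map, so they are nondecreasing. They belong to $\gamma\mathbb Z^n$, and each execution of Step 4 increases $\|x\|_1$ by at least $\gamma$, since otherwise Step 3 would have applied.

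Each value of $x$ is the rounding of a point of $X$, so $\|x\|_1\le n^{1-1/p}R+n\gamma$. The number of passes is therefore at most

$$1+n+nR/\varepsilon'\le8n(R/\varepsilon)^2.$$

Each pass uses at most $T$ evaluations and tests, and there are at most $Tm^T$ words. This gives the stated bound.

Finally, suppose that some word of length $T$ is $(\varepsilon,D)$-safe, and let $w$ be given by Corollary 1. Rounding adds a nonnegative vector of norm at most $\gamma n^{1/p}=\varepsilon'$. The points computed for $w$ thus form an $(\varepsilon',D)$-trajectory along $w^\omega$, and they stay in $X$. Hence $w$ is never discarded, and the algorithm does not return failure. ∎

**A construction used in the lower bounds:**

Let $Q$ be a finite set of nonempty words that contains all nonempty prefixes of its elements. For $a\in(1,2]$, let $\sigma$ be equal to $0$ on $[0,1]$, affine on $[1,a]$, and equal to $a$ on $[a,\infty)$. For $x\in\mathbb R^Q_{\ge0}$ and $q\in Q$, define

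$$f^Q(x,u)_q=\begin{cases}a&\text{if }q=u,\\ \sigma(x_{q'})&\text{if }q=q'u\text{ with }q'\text{ nonempty},\\ 0&\text{otherwise.}\end{cases}$$

This map is monotone. For fixed $u$, each coordinate of $x$ affects at most one coordinate of the image, so the map is $a/(a-1)$-Lipschitz in every $\ell_p$ norm.

For $0\le e\le1$, we have $\sigma(e)=0$ and $\sigma(a+e)=a$. Induction on time therefore gives the following property.

**(S)** *Along any trajectory from $0$ whose perturbations satisfy $\|e(k)\|_\infty\le1$, the coordinate $x_q$ equals $a$ if $q$ is a suffix of the input applied so far, and equals $0$ otherwise.*

**Proof of Theorem 3:**

*The system.* We define sets $W_j$, each consisting of $2\alpha_j$ words of length $L_j$. Start with $W_0=U$, $\alpha_0=4$ and $L_0=1$. Give each word of $W_j$ an *index* in $\mathbb Z/\alpha_j\mathbb Z$, with two words for each index. Let $W_{j+1}$ consist of all concatenations $w^{(0)}\cdots w^{(\alpha_j-1)}$ in which $w^{(i)}\in W_j$ has index $i$. Then

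$$\alpha_{j+1}=2^{\alpha_j-1},\qquad L_{j+1}=\alpha_jL_j.$$

By induction, $\alpha_j\ge2\,\mathrm{tow}(j+1)$. Hence both $L_h$ and $|W_h|$ are at least $\mathrm{tow}(h)$.

Let $Q$ be the set of nonempty prefixes of the words of $W_h$ and of the words $vv'$ with $v\in W_j$, $|v'|=L_j$ and $j<h$. Let $F$ consist of those words $vv'$ for which $v'$ is *not* a word of $W_j$ whose index is one more than the index of $v$. We use the system $f^Q$ and the constraint set

$$X=\{x\in\mathbb R^Q_{\ge0}\mid\|x\|_p\le R,\ x_q\le1\text{ for all }q\in F\}.$$

*Proof of (i).* Let $\mathbf u$ be any infinite concatenation of words of $W_h$, with positions numbered from $0$. We claim that:

(A$_j$) for $j\le h$, words of $W_j$ occur in $\mathbf u$ only at multiples of $L_j$;

(B$_j$) for $j<h$, words of $W_j$ with index $0$ occur in $\mathbf u$ only at multiples of $L_{j+1}$.

Statement (A$_0$) is trivial. For $j<h$, the aligned blocks of length $L_j$ belong to $W_j$ and their indices increase cyclically from $0$, so (A$_j$) implies (B$_j$). Every word of $W_{j+1}$ begins with a word of index $0$, so (B$_j$) implies (A$_{j+1}$). This proves the claim. It also shows that $\mathbf u$ has no factor in $F$.

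We now count the words $q\in Q$ that end at a given position of $\mathbf u$. At most two of them have length at most $2$. Suppose that $2L_{j-1}<|q|\le2L_j$ with $1\le j\le h$. Then $q$ is a prefix of a word that begins with a word of $W_j$. Hence $q$ begins with a word of $W_{j-1}$ of index $0$, and by (B$_{j-1}$) it starts at a multiple of $L_j$.

This leaves at most two words $q$ for each $j<h$. For $j=h$ it leaves at most one, since $|q|\le L_h$. The total is at most $2h+1$. By (S), the input $\mathbf u$ is $1$-safe.

*Proof of (ii).* By (S), a $0$-safe infinite input has no factor in $F$. If it contains a word of $W_j$ with $j<h$, then from that word on it is a concatenation of words of $W_j$ with cyclically increasing indices. It therefore has a tail that is a concatenation of words of $W_{j+1}$.

Starting from $j=0$, we conclude that some tail is a concatenation of words of $W_h$. By (A$_h$), any period is a multiple of $L_h\ge\mathrm{tow}(h)$.

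Suppose that $\bigcup_{i=1}^N\downarrow y_i$ is a nonempty controlled invariant. For each $i$, there are $u$ and $i'$ with $f^Q(y_i,u)\le y_{i'}$. Following these choices leads to a cycle of length at most $N$. Since $0\le y_i$, the inputs along this cycle form a $0$-safe periodic input. Hence $N\ge\mathrm{tow}(h)$.

*Proof of (iii).* For $w\in W_h$, obtain $X_w$ from $X$ by also requiring $x_q\le1$ for all $q\in W_h\setminus\{w\}$. Obtain $X_\emptyset$ by requiring this for all $q\in W_h$.

By the proof of (i), the input $w^\omega$ is $1$-safe for $X_w$. By the proof of (ii), no infinite input is $0$-safe for $X_\emptyset$, so $X_\emptyset$ contains no nonempty controlled invariant.

The sets $X_w\setminus X_\emptyset$ are pairwise disjoint. An algorithm that makes fewer than $|W_h|$ queries on $X_\emptyset$ misses one of them. It then gives the same answer for $X_\emptyset$ and for the corresponding $X_w$. ∎

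**Proof of Proposition 1:**

Take $U=\{0,1\}$ and $a=2$. Let $Q$ be the set of all words of length $1$ to $3N$. Let $F\subseteq Q$ be the set of words that contain a cube, that is, a factor $vvv$ with $v$ nonempty. We use the classical fact that the Thue–Morse sequence $\mathbf t\in\{0,1\}^\omega$ contains no cube [18].

The state is $(x,y)\in\mathbb R^Q_{\ge0}\times\mathbb R^Q_{\ge0}$, and the dynamics are

$$x_q^+=\min\{f^Q(x,u)_q,\ \sigma(Ry_q/2)\},\qquad y^+=0.$$

Let $X$ be the nonnegative part of the $\ell_p$ ball of radius $R$, with the further constraints $x_q\le1$ for $q\in F$.

Consider perturbations of norm at most $1$. The coordinate $x_q^+$ can be nonzero only if the perturbation of $y_q$ exceeds $2/R$. This happens for at most $(R/2)^p$ words $q$, so $\|x^+\|_p\le R$. Moreover, $x$ is dominated by a trajectory of $f^Q$. By (S), the coordinates in $F$ vanish along $\mathbf t$. Hence $\mathbf t$ is $1$-safe.

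Now apply $v^\omega$ with $|v|\le N$. At each step $k<3|v|$, add $4/R$ to $y_q$, where $q$ is the prefix of $vvv$ of length $k+1$. By induction, $x_q(k+1)=2$. Thus $x_{vvv}(3|v|)=2$, and the state leaves $X$. ∎

**Proof of Proposition 2:**

Except in (c), we keep $Q$, $F$, $\mathbf t$ and $a=2$ from the previous proof. The set $X$ is the nonnegative part of the ball of radius $R$, with $x_q\le1$ for $q\in F$.

*Proof of (a).* Use $f^Q$ with $R=2$. By (S), the input $\mathbf t$ is $1$-safe for the maximum norm. For $|v|\le N$, the input $v^\omega$ produces $x_{vvv}=2$.

*Proof of (b).* Take $R=2$, and in the first line of the definition of $f^Q$ replace $a$ by $2-\sigma(\max_qx_q)$. Under perturbations of norm at most $1$, a word of length one is now activated only when the state is $0$. The state is therefore always either $0$ or $2\delta_q$, where $q$ is a suffix of the past input. Hence $\mathbf t$ is $1$-safe. For $|v|\le N$, the input $v^\omega$ reaches $2\delta_{vvv}$.

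*Proof of (c).* Index the coordinates by the binary words of length $1$ to $N$, and let $\mu=(3/2)^{1/p}$. Define $A_u\delta_{uv}=\mu\,\delta_{vu}$, and $A_u\delta_q=0$ if $q$ does not begin with $u$. Let

$$f(x,u)=A_ux+b,$$

where $b$ has positive entries and $\|b\|_p=1$. We have

$$\|A_0x\|_p^p+\|A_1x\|_p^p=\tfrac32\|x\|_p^p.$$

Let the feedback choose the input with the smaller term, and put $\rho=(3/4)^{1/p}$. For $\|e\|_p\le1$, this gives

$$\|f(x+e,u)\|_p\le\rho\|x\|_p+\mu+1.$$

The feedback therefore keeps the state in the nonnegative part $X$ of the ball of radius $R=(\mu+1)/(1-\rho)$.

On the other hand, apply $v^\omega$ with $|v|\le N$. The coordinate $x_v$ is positive after one period, and each further period multiplies it by at least $\mu^{|v|}>1$. The state is unbounded.

*Proof of (d).* Let $x_q^+=\min\{f^Q(x,u)_q,d_q\}$ and $D=\{2\delta_q\mid q\in Q\}$. Under disturbances in $D^{[j]}$, at most $j$ coordinates are nonzero, so $\|x\|_p\le2j^{1/p}$. By (S) and monotonicity, $\mathbf t$ is $(1,D^{[j]})$-safe. Along $v^\omega$ with $|v|\le N$, the disturbances $2\delta_q$, with $q$ running through the prefixes of $vvv$, produce $x_{vvv}=2$.

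*Proof of (e).* Add a coordinate $x_\emptyset$ with $x_\emptyset^+=0$, and in the first line of the definition of $f^Q$ replace $a$ by $\sigma(x_\emptyset)$. Take $R=2$ and $x_{\rm in}=2\delta_\emptyset$.

Under perturbations of norm at most $1$, the state at time $k\le3N$ is $2\delta_q$, where $q$ is the input applied so far. Afterwards the state is $0$. Hence $\mathbf t$ is safe from $x_{\rm in}$.

Suppose that a controlled invariant containing $x_{\rm in}$ is a union of at most $N$ boxes. Following its corners, as in the proof of Theorem 3(ii), gives a safe input $v'v^\omega$ from $x_{\rm in}$ with $|v'|+|v|\le N$. But $v'vvv\in F$, a contradiction. ∎
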